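\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Fn}{\mathbb F_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{The log-concave maximum likelihood estimator is locally minimax in $L_1$ at every univariate log-concave density, with an application to ROC curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the $L_1$ risk, the Hellinger risk and the typical pointwise error of the log-concave maximum likelihood estimator, for every log-concave density on the real line and every sample size $n\ge2$. In $L_1$, and at every interior point of the support, the error matches a local lower bound that holds for all estimators. If the log-density has $k$ affine pieces, the $L_1$ risk is at most $C\sqrt{k/n}$, with no logarithmic factor, and the squared Hellinger risk has exact order $k\log n/n$ as $n\to\infty$. The proofs rest on a localized Marshall inequality. It also shows that the estimator obeys a Dvoretzky--Kiefer--Wolfowitz inequality on every interval, uniformly over all log-concave densities. As a consequence, the smooth ROC curve estimator of \cite{ruf12} has finite-sample error bounds of the same order as the empirical ROC curve whenever both densities are log-concave.
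\end{abstract}

\section{Introduction}\label{intro}
The accuracy of a diagnostic test with a continuous outcome is summarized by its receiver operating characteristic (ROC) curve
\[
R(t)=1-G(F^{-1}(1-t)),\qquad t\in(0,1),
\]
where $F$ and $G$ are the distribution functions of the outcome in controls and in cases. \cite{ruf12} proposed to estimate $R$ by inserting the log-concave maximum likelihood estimators (MLEs) of $F$ and $G$. He recommended this estimator on two grounds: it can replace the empirical ROC curve, and without any tuning it does about as well as a carefully tuned smoother. The first claim was supported by an asymptotic theorem for smooth, strictly concave log-densities and an interior range of $t$. The second was supported by simulations.

Both claims raise questions about the log-concave MLE itself. Is it always about as accurate as the empirical distribution, including in the tails and in small samples? And does it always select the right amount of smoothing? We show that, up to universal constants, both answers are yes for every univariate log-concave density. For the second question we measure the error of the density estimate in $L_1$ or at a point.

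Let us review what is known. \cite{dr09} show that the fitted and empirical distribution functions are asymptotically equivalent on interior intervals, under smoothness and curvature conditions. They also point out that the inequality of \cite{mar70}, which answers the first question in supremum norm for decreasing densities, fails for the log-concave MLE with any constant. Pointwise limit laws under differentiability conditions are due to \cite{brw09}. The worst-case squared Hellinger risk has the minimax order $n^{-4/5}$ \citep{ks16}; see also \cite{dw16}.

The work closest to ours is \cite{kgs18}; see \cite{sam25} for a recent review. For a log-density with $k$ affine pieces they bound the Kullback--Leibler risk by a multiple of $(k/n)\log^{5/4}n$. They also prove a Marshall inequality for exponential tilts of concave densities, with a constant that grows with the tilt. It gives the $L_1$ rate $n^{-1/2}$ for uniform and truncated exponential densities, but logarithmic factors remain already for the exponential and Laplace densities. Adaptation results for other estimators are given by \cite{bb16} and \cite{bhm22}.

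The benchmarks we use have earlier counterparts. \cite{bir89} compares the $L_1$ risk of the Grenander estimator, at each decreasing density, with that of the best histogram. \cite{cl15} measure the difficulty of estimating a convex function at a point by its hardest single alternative, and construct special estimators that attain this benchmark. We show that the log-concave MLE attains benchmarks of both kinds.

Section~\ref{logcon} fixes notation and Section~\ref{main} states the main results, which are illustrated in Section~\ref{illus}. The ROC curve estimator is treated in Section~\ref{roc} and departures from log-concavity in Section~\ref{misspec}. Section~\ref{concl} concludes. Proofs are in the appendix.

\section{Log-concave density estimation}\label{logcon}
Let $f=e^\varphi$ be a log-concave density on $\R$, with law $P$ and distribution function $F$. Put
\[
S=\{x:0<F(x)<1\},\qquad u(x)=\min\{F(x),1-F(x)\}.
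\]
We write $Pv=\int v\dd P$, and $P_K$ for $P$ conditioned on an interval $K$. The letters $c,C$ denote positive \emph{universal} constants whose values may change from one occurrence to the next, and $A\asymp B$ means $cB\le A\le CB$. The squared Hellinger distance is $d_H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$.

Let $X_1,\dots,X_n$, $n\ge2$, be an i.i.d.\ sample from $f$, with empirical law $\Pn$ and empirical distribution function $\Fn$. The MLE $\hat f_n=e^{\hat\varphi_n}$ maximizes the likelihood over all log-concave densities. Its law is $\hat P_n$ and its distribution function is $\hat F_n$.

We use only the following facts about it \citep[Theorems 2.1 and 2.4, Corollary 2.5]{dr09}. The density $\hat f_n$ vanishes outside $[X_{(1)},X_{(n)}]$. On this interval $\hat\varphi_n$ is piecewise affine, and we count $X_{(1)}$ and $X_{(n)}$ among its knots. For all $x$ we have $\int_{-\infty}^x\hat F_n\le\int_{-\infty}^x\Fn$, with equality at knots. Finally, $\Fn(b-)\le\hat F_n(b)\le\Fn(b)$ at every knot $b$.

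It follows that, for knots $a\le b$ and $x\in[a,b]$,
\begin{gather}
\Pn(a,b)\le\hat P_n[a,b]\le\Pn[a,b],\label{mass}\\
\hat P_nv\le\Pn v\quad\text{for } v(y)=(y-x)1_{[x,b]}(y)\text{ and } v(y)=(x-y)1_{[a,x]}(y).\label{ramp}
\end{gather}
For the first choice of $v$, for example, $\hat P_nv=\int_x^b(\hat F_n(b)-\hat F_n)\le\int_x^b(\Fn(b)-\Fn)=\Pn v$.

\section{Main results}\label{main}
Throughout this section $f$ is an arbitrary log-concave density on $\R$ and $n\ge2$.

\paragraph{Comparison with the empirical distribution.}
For an interval $I$, bounded or not, let
\[
T_n(I)=\sup\bigl\{|\hat P_n(J)-P(J)|:J\subseteq I\text{ an interval}\bigr\}.
\]

\begin{theorem}\label{dkw}
For every interval $I$ and every $\lambda\ge1$,
\[
\E\,T_n(I)^2\le\frac{CP(I)}n,\qquad
\Pr\Bigl\{T_n(I)>C\Bigl(\sqrt{\frac{P(I)\lambda}n}+\frac\lambda n\Bigr)\Bigr\}\le e^{-\lambda}.
\]
In particular, for all $x\in\R$ and $z>0$,
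\[
\E(\hat F_n(x)-F(x))^2\le C\,\frac{F(x)(1-F(x))}n,\qquad
\Pr\{\sqrt n\,\|\hat F_n-F\|_\infty>z\}\le3e^{-cz^2}.
\]
\end{theorem}

These are the bounds satisfied by the empirical distribution. They come from a deterministic inequality. A \emph{ramp} on a nondegenerate compact interval $J\subset S$ is a function
\[
v(y)=\frac{|y-x|\,1_J(y)}{P_J|\cdot-x|},\qquad x\text{ an endpoint of }J.
\]
Thus $P_Jv=1$. For an interval $K$, let $\mathcal V(K)$ consist of the indicators of, and the ramps on, subintervals of $K\cap S$. Define
\[
D_n(K)=\sup_{v\in\mathcal V(K)}|\Pn v-Pv|,\qquad
M_n(I)=\sup_{K\supseteq I}\Bigl(\frac{P(I)}{P(K)}\Bigr)^{3/4}D_n(K),
\]
where the last supremum is over intervals.

\begin{theorem}[Localized Marshall inequality]\label{marshall}
Let $X_1,\dots,X_n$ be any distinct points of $S$. For every closed interval $I$ with $P(I)>0$,
\[
T_n(I)\le165\,M_n(I).
\]
\end{theorem}

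As in \cite{drw07} and \cite{kgs18}, the proof works between consecutive knots. Those papers use convexity of a difference of densities, which holds only for special $f$. We use the ratio $\hat f_n/f$, which is convex between consecutive knots for every log-concave $f$.

\paragraph{The error at a point.}
For $x\in S$ let $\rho(x)=u(x)/(4f(x))$. For $0<r\le\rho(x)$ the interval $[x-r,x+r]$ lies in $S$ (Lemma~\ref{facts}), and we put
\[
\Delta(x,r)=2\varphi(x)-\varphi(x-r)-\varphi(x+r).
\]
Define
\begin{equation}\label{epsdef}
\eps_n(x)=\eps_n(x;f)=\min\Bigl[1,\ \inf_{0<r\le\rho(x)}\max\Bigl\{\Delta(x,r),\frac1{\sqrt{nrf(x)}}\Bigr\}\Bigr].
\end{equation}
This is the best balance of bias and noise over window widths $r$, chosen with full knowledge of $f$. Note that
\begin{equation}\label{epslow}
\eps_n(x)\ge\min\{1,2(nu(x))^{-1/2}\}\ge n^{-1/2}.
\end{equation}

\begin{theorem}\label{point}
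Let $x\in S$ and $\eps=\eps_n(x)$.
\begin{itemize}
\item[(a)] For all $\tau\ge1$, $\Pr\{|\hat f_n(x)-f(x)|>\tau\eps f(x)\}\le C/\tau$. If $\lambda\ge1$ and $\sqrt\lambda\,\eps\le c$, then moreover
\[
\Pr\{|\hat\varphi_n(x)-\varphi(x)|>C\sqrt\lambda\,\eps\}\le e^{-\lambda}.
\]
\item[(b)] $\Pr\{|\hat f_n(x)-f(x)|\ge c\,\eps f(x)\}\ge c$.
\item[(c)] Put $f_0=f$. There is a log-concave density $f_1$ such that every estimator $\tilde f_n$ satisfies
\[
\max_{i=0,1}\ {\Pr}_{f_i}\{|\tilde f_n(x)-f_i(x)|\ge c\,\eps f(x)\}\ge c.
\]
\end{itemize}
\end{theorem}

\paragraph{The global risk.}
In analogy with \cite{bir89}, define
\[
B_n(f)=\inf_{\mathcal I}\sum_{I\in\mathcal I}\Bigl\{\sqrt{\frac{P(I)}n}+\inf_\ell\int_I|f-e^\ell|\Bigr\}.
\]
Here $\mathcal I$ runs over the finite partitions of $\R$ into intervals, and $\ell$ is affine or identically $-\infty$. Let $\mathcal N_n(f)$ be the set of log-concave densities $f_1$ with $\|f_1-f\|_1\le B_n(f)$.

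\begin{theorem}\label{global}
For every log-concave density $f$ on $\R$ and every $n\ge2$,
\begin{gather}
\E_f\|\hat f_n-f\|_1\asymp\int\eps_nf\asymp B_n(f),\label{L1}\\
\sup_{f_1\in\mathcal N_n(f)}\E_{f_1}\|\hat f_n-f_1\|_1\asymp\inf_{\tilde f_n}\sup_{f_1\in\mathcal N_n(f)}\E_{f_1}\|\tilde f_n-f_1\|_1\asymp B_n(f),\label{minimax}\\
\E_f\,d_H^2(\hat f_n,f)\asymp\int\eps_n^2f.\label{hell}
\end{gather}
The infimum in \eqref{minimax} is over all estimators.
\end{theorem}

The competitors in \eqref{minimax} may depend on $f$. Thus a statistician who is told that the true density lies in $\mathcal N_n(f)$ cannot improve on the maximal risk of the MLE over this set by more than a universal factor.

\section{Illustration of the risk bounds}\label{illus}
For fixed $f$ and $x$, formula \eqref{epsdef} gives the order $n^{-1/2}$ inside an affine piece of $\varphi$, $n^{-1/3}$ at a kink, and $n^{-2/5}$ where $\varphi''(x)<0$. For the global risks we obtain the following.

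\begin{corollary}\label{examples}
Let $f=e^\varphi$ be log-concave.
\begin{itemize}
\item[(a)] If $\varphi$ has exactly $k$ affine pieces on $S$, then for all $n\ge2$
\[
\E\|\hat f_n-f\|_1\le C\sqrt{\frac kn},\qquad
\E\,d_H^2(\hat f_n,f)\le\frac{Ck}n\log\Bigl(1+\frac nk\Bigr).
\]
Moreover, $\liminf_{n\to\infty}(n/\log n)\,\E\,d_H^2(\hat f_n,f)\ge ck$.
\item[(b)] In general, let $\varphi''$ be the second derivative, which exists almost everywhere on $S$. As $n\to\infty$, the lower and upper limits of $n^{2/5}\E\|\hat f_n-f\|_1$ are both $\asymp\int_S|\varphi''|^{1/5}f^{3/5}$. Those of $n^{4/5}\E\,d_H^2(\hat f_n,f)$ are both $\asymp\int_S|\varphi''|^{2/5}f^{1/5}$. Both integrals are at most $C$.
\end{itemize}
\end{corollary}

Part (a) removes the logarithm from the $L_1$ bounds of \cite{kgs18}. In squared Hellinger loss it lowers their exponent $5/4$ to $1$ and shows that this exponent is exact for the MLE. By part (b), the MLE beats the worst-case rate if and only if $\varphi''=0$ almost everywhere.

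\section{The ROC curve estimator}\label{roc}
Take independent samples of sizes $m,n\ge2$ from $F$ and $G$, with densities $f$ and $g$. The estimator of \cite{ruf12} is
\[
\hat R_{m,n}(t)=1-\hat G_n(\hat F_m^{-1}(1-t)).
\]
At the threshold $x=F^{-1}(1-t)$, the slope $R'(t)=g(x)/f(x)$ is the likelihood ratio of the test. The asymptotic variance of the empirical ROC curve \citep{ht96} is
\[
\sigma^2(t)=\frac{R(t)(1-R(t))}n+R'(t)^2\,\frac{t(1-t)}m.
\]
Set $R=0$ on $(-\infty,0]$ and $R=1$ on $[1,\infty)$.

\begin{theorem}\label{rocthm}
Let $f$ and $g$ be log-concave and $\lambda\ge1$. Each of the following holds with probability at least $1-2e^{-\lambda}$.
\begin{itemize}
\item[(a)] With $a=C\sqrt{\lambda/m}$ and $b=C\sqrt{\lambda/n}$,
\[
R(t-a)-b\le\hat R_{m,n}(t)\le R(t+a)+b\quad\text{for all }t\in(0,1),
\]
and the areas under $\hat R_{m,n}$ and $R$ differ by at most $a+b$.
\item[(b)] For a given $t$ with $0<R(t)<1$, $\lambda\le c\,mt(1-t)$ and $\sqrt\lambda\,\sigma(t)\le c\,R(t)(1-R(t))$,
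\[
|\hat R_{m,n}(t)-R(t)|\le C\sqrt\lambda\,\sigma(t).
\]
\item[(c)] For a given $x$ interior to both supports, with $\delta=\sqrt\lambda\,(\eps_m(x;f)+\eps_n(x;g))\le c$,
\[
\Bigl|\log\frac{\hat g_n(x)}{\hat f_m(x)}-\log\frac{g(x)}{f(x)}\Bigr|\le C\delta.
\]
\end{itemize}
\end{theorem}

The conditions in (b) ask that the sampling errors be small relative to the fractions being estimated. They allow $t$ to tend to zero with the sample sizes. Part (c) concerns the slope, of which the empirical step function provides no useful estimate.

\section{Performance without log-concavity}\label{misspec}
Theorem~\ref{marshall} does not require the data to come from $f$. It therefore also bounds the effect of misspecification.

\begin{proposition}\label{robust}
Let the sample be drawn from any density $f_0$, with distribution function $F_0$. Then
\[
\E\|\hat F_n-F_0\|_\infty\le C\Bigl\{n^{-1/2}+\inf_f\int_S|f_0-f|\log^2(e/u)\Bigr\}.
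\]
The infimum is over the log-concave densities $f$ with $\int_Sf_0=1$, where $S$ and $u$ refer to $f$.
\end{proposition}

Such bounds for the two samples carry over to the ROC curve and its area as in the proof of Theorem~\ref{rocthm}(a). Convergence to the log-concave projection of $f_0$ is a different question, for which we refer to \cite{bs21}.

\section{Conclusions}\label{concl}
For univariate log-concave densities, both reasons for using the log-concave MLE hold at every sample size, up to universal factors. On every interval it satisfies the same error bounds as the empirical distribution. As a density estimator it is locally optimal at each interior point and in $L_1$. No smoothness, curvature or support condition is needed.

We have not optimized the constants, and those produced by the proofs are too large for numerical confidence statements. In Hellinger loss we have determined the order of the risk of the MLE, but we do not claim local minimaxity.

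\appendix
\section*{Appendix}

\section{Additional details on log-concave densities}
Let $\iota=f\circ F^{-1}$ on $(0,1)$. Its one-sided derivatives are $\varphi'\circ F^{-1}$, so $\iota$ is concave \citep[see][]{bob96}. As it is also positive,
\begin{equation}\label{iota}
\frac{1-s'}{1-s}\le\frac{\iota(s')}{\iota(s)}\le\frac{s'}s\qquad\text{for }0<s\le s'<1.
\end{equation}
The following facts are standard. Part (a) is the moment inequality for increasing failure rates \citep{bmp63}.

\begin{lemma}\label{facts}
Let $K$ be an interval with $P(K)>0$.
\begin{itemize}
\item[(a)] If $v\ge0$ is concave on $K$, then $P_Kv^j\le j!\,(P_Kv)^j$ for $j=1,2,\dots$.
\item[(b)] If $z$ is the median of $P_K$, then $P_K(z-\cdot)_+\le4P_K(\cdot-z)_+$, and vice versa.
\item[(c)] If $x\in S$ and $|y-x|\le\rho(x)$, then $|F(y)-F(x)|\le u(x)/3$ and $2/3\le f(y)/f(x)\le4/3$.
\item[(d)] Let $r\le\rho(x)$ and let $\ell$ be a supporting line of $\varphi$ at $x$. Then $0\le\ell-\varphi\le\Delta(x,r)\le1$ on $[x-r,x+r]$.
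\end{itemize}
\end{lemma}

\begin{proof}
(a) Assume $\mu=P_Kv>0$. By Pr\'ekopa's theorem, $t\mapsto P_K(v>t)$ is log-concave, and it equals $1$ at $0$. So $P_K(v>t)-e^{-t/\mu}$ is first nonnegative and then nonpositive. Its integral over $(0,\infty)$ is zero, so its integral against $jt^{j-1}$ is nonpositive.

(b) As $P_K$ is log-concave, we may take $K=\R$. Concavity gives $\iota(s)\ge2s\,\iota(1/2)$ for $s\le1/2$, and $\iota\le2\iota(1/2)$ everywhere. Hence
\[
P(z-\cdot)_+=\int_0^{1/2}\frac{s\dd s}{\iota(s)}\le\frac1{4\iota(1/2)},\qquad
P(\cdot-z)_+=\int_{1/2}^1\frac{(1-s)\dd s}{\iota(s)}\ge\frac1{16\iota(1/2)}.
\]

(c) By \eqref{iota}, $\iota(s)/f(x)\in[2/3,4/3]$ when $|s-F(x)|\le u(x)/3$. The corresponding quantile interval therefore extends at least $\rho(x)$ to each side of $x$.

(d) The function $\ell-\varphi$ is convex and nonnegative, and its values at $x\pm r$ add up to $\Delta(x,r)$. By (c), $\Delta(x,r)\le2\log(3/2)<1$.
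\end{proof}

Call $I$ a \emph{dyadic interval} if it is the preimage under $F$ or $1-F$ of $[2^{-j-1},2^{-j}]$ for some $j\ge1$. These intervals cover $S$. By \eqref{iota}, $\max_If\le2\min_If$ on each of them.

\section{Proof of Theorem~\ref{marshall}}
Write $p=P(I)$, $M=M_n(I)$ and $h=\hat f_n/f-1$ on $S$. If an interval $K$ meets $I$, then $K\cup I$ is an interval, so
\begin{equation}\label{DM}
D_n(K)\le(1+P(K)/p)^{3/4}M.
\end{equation}
Fix consecutive knots $a<b$. On $[a,b]$ the function $h=\exp(\hat\varphi_n-\varphi)-1$ is continuous and convex.

\paragraph{Step 1: the positive part.}
We claim that every compact interval $K\subseteq[a,b]$ that meets $I$ satisfies
\begin{equation}\label{pos}
\int_Kh_+\dd P\le2(1+2P(K)/p)^{3/4}M.
\end{equation}
Let $z$ minimize $h$ on $[a,b]$. The set $J=K\cap[z,b]\cap\{h>0\}$ is an interval. Suppose $P(J)>0$, let $x$ be the left endpoint of $J$, and put $L=[x,b]$. Let $v$ be the ramp on $L$ that vanishes at $x$.

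Both $h$ and $v$ are nondecreasing on $L$, and $J$ is an initial segment of $L$. Chebyshev's association inequality and \eqref{ramp} give
\[
P_Jh\le P_Lh\le P_L(vh)=\frac{\hat P_nv-Pv}{P(L)}\le\frac{D_n(L)}{P(L)}.
\]
Apply \eqref{DM} to $K\cup L$ and use $P(J)\le\min\{P(K),P(L)\}$. This yields
\[
\int_Jh\dd P\le\min\Bigl\{1,\frac{P(K)}{P(L)}\Bigr\}\Bigl(1+\frac{P(K)+P(L)}p\Bigr)^{3/4}M\le\Bigl(1+\frac{2P(K)}p\Bigr)^{3/4}M.
\]
The part of $K$ to the left of $z$ is treated symmetrically, which proves \eqref{pos}.

\paragraph{Step 2: the negative part.}
Suppose that $h<0$ somewhere on $I\cap[a,b]$. Let $N=[r_1,r_2]$ be the closure of $\{y\in[a,b]:h(y)<0\}$ and put $q=P(N)>0$. We claim that
\begin{equation}\label{neg}
\int_Nh_-\dd P\le8(1+6q/p)^{3/4}M.
\end{equation}

Suppose first that $P[r_2,b]\ge q$. Choose $K=[r_1,r_3]\subseteq[a,b]$ with $P(K)=2q$, so that $r_2$ is the median of $P_K$. Since $h(r_2)=0$, convexity gives $\theta>0$ with $h(y)\ge\theta(y-r_2)$ on $[a,b]$. By Lemma~\ref{facts}(b),
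\[
\int_Nh_-\dd P\le\theta\int_K(r_2-\cdot)_+\dd P\le4\theta\int_K(\cdot-r_2)_+\dd P\le4\int_Kh_+\dd P,
\]
and \eqref{neg} follows from \eqref{pos}. The case $P[a,r_1]\ge q$ is symmetric.

In the remaining case $K=[a,b]$ has $P(K)\le3q$. By \eqref{mass},
\[
\int_Nh_-\dd P=\int_Kh_+\dd P+P(K)-\hat P_n(K)\le\int_Kh_+\dd P+D_n(K).
\]
Now \eqref{DM} and \eqref{pos} give \eqref{neg}.

\paragraph{Step 3: localization.}
On $N$ the function $h_-$ is concave. H\"older's inequality, Lemma~\ref{facts}(a) with $j=4$, and \eqref{neg} give
\[
\int_{N\cap I}h_-\dd P\le24^{1/4}\min(1,p/q)^{3/4}\int_Nh_-\dd P\le24^{1/4}\cdot8\cdot7^{3/4}M\le77M.
\]
Adding \eqref{pos} for $K=I\cap[a,b]$, we obtain
\begin{equation}\label{piece}
\int_{I\cap[a,b]}|\hat f_n-f|\le82M.
\end{equation}

Now let $J\subseteq I$ be an interval, which we may take to be closed. Cut it at the first and last knots it contains, if there are any. By \eqref{mass}, the closed middle piece contributes at most $D_n(I)\le M$ to $|\hat P_n(J)-P(J)|$. At most two pieces remain. A piece between consecutive knots contributes at most $82M$, by \eqref{piece}. A piece outside $[X_{(1)},X_{(n)}]$ has mass zero under both $\hat P_n$ and $\Pn$, so it contributes at most $M$. The total is at most $165M$.\hfill$\Box$

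\section{Proofs of Theorem~\ref{dkw} and Proposition~\ref{robust}}
Ramps are not uniformly bounded, but they have a logarithmic envelope.

\begin{lemma}\label{envelope}
Let $K$ be an interval, let $\alpha<\beta$ be the endpoints of $F(K)$, and put $q=\beta-\alpha$. Every $v\in\mathcal V(K)$ satisfies
\[
0\le v\le V_K:=\Bigl(2+2\log\frac q{\min(F-\alpha,\beta-F)}\Bigr)1_{K\cap S}.
\]
Moreover, $PV_K^j\le q\,6^jj!$ for $j\ge1$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider an increasing ramp on $J=[x,x']$. Let $y\in(x,x']$ with $F(y)<\beta$. Put $s_0=F(x)$, $s_1=F(y)$, $l=s_1-s_0$ and $d=\beta-s_1$. Then
\[
v(y)\le\frac{y-x}{P_{[x,y]}(\cdot-x)}=l\,\frac{\int_{s_0}^{s_1}\iota(s)^{-1}\dd s}{\int_{s_0}^{s_1}(s_1-s)\iota(s)^{-1}\dd s}.
\]
Since $\iota$ is concave and positive, $(\beta-s)/\iota(s)$ is nonincreasing on $(0,\beta)$. So is $s_1-s$. By Chebyshev's association inequality for the measure $\mathrm ds/(\beta-s)$, the ratio above does not decrease when $\iota(s)$ is replaced by $\beta-s$. Hence
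\[
v(y)\le l\,\frac{\log(1+l/d)}{l^2/(2(l+d))}\le2+2\log(1+l/d)\le V_K(y).
\]
Under $P_K$, the variable $V_K$ has the law of $2+2\log2+2E$, where $E$ is standard exponential. Minkowski's inequality gives the moment bound.
\end{proof}

We use two standard inequalities.

First, if a VC-subgraph class has envelope $V$, then $\E\sup_v|\Pn v-Pv|^2\le C'PV^2/n$, where $C'$ depends only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{vw96}. The products of affine functions with indicators of intervals form such a class, and it contains every $\mathcal V(K)$.

Second, let $\xi_i$ be independent vectors in a separable Banach space with $\sum_i\E\|\xi_i\|^j\le j!\,w^2H^{j-2}/2$ for all $j\ge2$. Then \citep{ps86}
\[
\Pr\Bigl\{\Bigl\|\sum\xi_i\Bigr\|\ge\E\Bigl\|\sum\xi_i\Bigr\|+z\Bigr\}\le\exp\Bigl(-\frac{z^2}{2w^2+2Hz}\Bigr).
\]
Apply this to $\xi_i=(v(X_i)-Pv)_v$, with the maximum norm over a finite subclass of $\mathcal V(K)$. Here $\|\xi_i\|\le V_K(X_i)+q$, so we may take $w^2=288nq$ and $H=12$. Almost surely $D_n(K)$ is a supremum over a fixed countable subclass, so we can pass to the limit.

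The two inequalities give, for $\lambda\ge1$,
\begin{equation}\label{Dbound}
\E D_n(K)^2\le Cq/n,\qquad\Pr\{D_n(K)>C(\sqrt{q\lambda/n}+\lambda/n)\}\le e^{-\lambda}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{dkw}]
Almost surely the observations are distinct points of $S$. We may assume that $I$ is closed and $p=P(I)>0$. For $j\ge0$, let $K_j$ be the union of all intervals $K\supseteq I$ with $P(K)\le2^{j+1}p$. Then $P(K_j)\le2^{j+2}p$ and
\[
M_n(I)\le\sup_{j\ge0}2^{-3j/4}D_n(K_j).
\]
By \eqref{Dbound}, $\E M_n(I)^2\le C\sum_j2^{-j/2}p/n$.

Next apply the tail bound in \eqref{Dbound} to $K_j$ at level $\lambda+j+1$. Outside an event of probability $e^{-\lambda}$,
\[
M_n(I)\le C\sup_{j\ge0}2^{-3j/4}\Bigl(\sqrt{\frac{2^jp(\lambda+j+1)}n}+\frac{\lambda+j+1}n\Bigr)\le C\Bigl(\sqrt{\frac{p\lambda}n}+\frac\lambda n\Bigr).
\]
Theorem~\ref{marshall} gives the first two assertions. For the third, take for $I$ the half-line at $x$ of smaller mass. For the fourth, take $I=\R$ and note that $T_n(\R)\le1$, so only $\lambda\le n$ matters.
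\end{proof}

\begin{proof}[Proof of Proposition~\ref{robust}]
Fix $f$, call the integral $\eta$, and let $P_0$ be the law with density $f_0$. The envelope of $\mathcal V(\R)$ is $V_\R=2\log(e/u)$. Hence $|P_0v-Pv|\le2\eta$ for all $v\in\mathcal V(\R)$, and $P_0V_\R^2\le C+4\eta$. The VC inequality under $P_0$ gives
\[
\E D_n(\R)\le C\sqrt{(1+\eta)/n}+2\eta\le C(n^{-1/2}+\eta).
\]
By Theorem~\ref{marshall}, $\|\hat F_n-F_0\|_\infty\le165D_n(\R)+\eta$.
\end{proof}

\section{Proof of Theorem~\ref{point}}
We first convert bounds on masses into bounds on values.

\begin{lemma}\label{interp}
Let $I\subset S$ be a nondegenerate compact interval with $\max_If\le4\min_If$. Suppose that $|\varphi-\ell|\le\delta$ on $I$ for an affine $\ell$, and that $\xi=T_n(I)/P(I)\le1/56$. Then $\hat\varphi_n-\varphi\le C(\delta+\xi)$ on $I$, and $|\hat\varphi_n-\varphi|\le C(\delta+\xi)$ at the midpoint of $I$.
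\end{lemma}

\begin{proof}
Cut $I$ into seven pieces of equal length. Each has mass at least $P(I)/28$, so the $P$-average of $\hat f_n/f$ over it lies within $28\xi\le1/2$ of $1$. Put $\psi=\hat\varphi_n-\ell$ and $H=\delta+56\xi$. Each piece then contains a point with $\psi\le H$ and a point with $\psi\ge-H$. As $\psi$ is concave, $\psi\ge-H$ at the midpoint.

Let $y\in I$. The piece containing $y$ is followed, on at least one side, by three more pieces. Take $y_1$ in the first of these with $\psi(y_1)\le H$, and $y_3$ in the third with $\psi(y_3)\ge-H$. Then $y_1=\theta y+(1-\theta)y_3$ with $1/3\le\theta\le1$, and concavity gives $\psi(y)\le5H$.
\end{proof}

Fix $x\in S$. Write $u=u(x)$, $\rho=\rho(x)$, $I_r=[x-r,x+r]$ and $\nu(r)=(nrf(x))^{-1/2}$.

Let $r\le\rho$ and let $f_1$ be a log-concave density with the same support as $f$. Suppose that, on $I_r$, we have $f(x)/2\le f_1\le2f(x)$ and $\log f_1$ is within $\delta$ of an affine function. Then $n\int_{I_r}f_1\ge\nu(r)^{-2}$. Apply Theorem~\ref{dkw} and Lemma~\ref{interp} to $f_1$. They give universal constants $c_1,C_1$ such that, if $\lambda\ge1$ and $\sqrt\lambda\,\nu(r)\le c_1$,
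\begin{equation}\label{window}
{\Pr}_{f_1}\bigl\{|\hat\varphi_n(x)-\log f_1(x)|>C_1(\delta+\sqrt\lambda\,\nu(r))\bigr\}\le e^{-\lambda}.
\end{equation}

\paragraph{Proof of (a).}
For the second assertion, use \eqref{window} with $f_1=f$ and the minimizing $r$ in \eqref{epsdef}. Its conditions hold by Lemma~\ref{facts}(c),(d).

We turn to the first assertion. If $\tau\eps\le12$, it follows from the second with $\lambda=(c'\tau)^2$, for a small universal $c'$. It is trivial when this $\lambda$ is less than $1$.

Let $z=\tau\eps>12$. The event in question then implies $\hat f_n(x)>zf(x)$. By \eqref{iota} applied to $\hat f_n$, we have $\hat f_n\ge\hat f_n(x)/2$ on an interval with endpoint $x$ and $\hat P_n$-mass $1/4$. With $r=\min\{\rho,1/(2zf(x))\}$ it follows that $\hat P_n(I_r)\ge rzf(x)/2$. On the other hand, $P(I_r)\le8rf(x)/3\le rzf(x)/4$. By Theorem~\ref{dkw} and Markov's inequality, the probability is at most
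\[
\frac C{nrf(x)z^2}\le\frac C{nuz^2}+\frac C{nz}.
\]
The last term is at most $C/\tau$, by \eqref{epslow}. If $\eps<1$, then $nu\eps^2\ge4$, so the other term is at most $C/\tau^2$. If $\eps=1$, note that the probability is also at most $\Pr\{X_{(1)}\le x\le X_{(n)}\}\le nu$, and that $\min\{nu,1/(nu\tau^2)\}\le1/\tau$.

\paragraph{Proof of (b) and (c).}
We construct a log-concave density $f_1$, vanishing where $f$ does, such that
\begin{equation}\label{alt}
n\chi^2\le C,\qquad d:=|f_1(x)-f(x)|\ge c\,\eps f(x),\qquad{\Pr}_{f_1}\{|\hat f_n(x)-f_1(x)|<d/2\}\ge\tfrac12,
\end{equation}
where $\chi^2=P(f_1/f-1)^2$.

This suffices. By the Cauchy--Schwarz inequality, an event of $f_1$-probability at least $1/2$ has $f$-probability at least $(1+\chi^2)^{-n}/4\ge c$. Applied to the event in \eqref{alt}, this proves (b). For (c), consider the same event with $\tilde f_n$ in place of $\hat f_n$. If its $f_1$-probability is below $1/2$, then (c) holds with $i=1$. Otherwise it holds with $i=0$.

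In the first two cases below, $f_1=fe^{-\zeta}/Z$, where $\zeta\ge0$, $\varphi-\zeta$ is concave, $P\zeta\le1/2$ and $Z=Pe^{-\zeta}$. Then
\begin{equation}\label{tilt}
\chi^2\le4P\zeta^2,\qquad P\zeta-\tfrac12P\zeta^2\le-\log Z\le P\zeta.
\end{equation}
Put $\Gamma=\log(f(x)/f_1(x))=\zeta(x)+\log Z$. The last two conditions in \eqref{alt} hold if $c\eps\le|\Gamma|\le1$ and the error bound in \eqref{window}, with $\lambda=1$, is at most $|\Gamma|/10$. We choose a large universal constant $A$, and then a larger one $A'$.

\emph{Case 1: $\Delta(x,\rho)\ge A\nu(\rho)$.}
By continuity there is $r\le\rho$ with $\Delta:=\Delta(x,r)=A\nu(r)$. Then $\eps\le\Delta\le1$. Let $\zeta$ be $\varphi$ minus its chord on $I_r$, and zero elsewhere. We have $\zeta(x)=\Delta/2$ and $\zeta\le\Delta$. By concavity of $\zeta$ on $I_r$ and Lemma~\ref{facts}(c),
\[
P\zeta\le\tfrac43f(x)\,r\Delta\le\Delta/6,\qquad nP\zeta^2\le\tfrac43A^2.
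\]
So $\Delta/3\le\Gamma\le\Delta/2$. On $I_r$, $\log f_1$ is affine and $f(x)/2\le f_1\le2f(x)$. Also $\nu(r)\le1/A$. Thus \eqref{window} applies with $\delta=0$. Its error bound is $C_1\Delta/A$, which is at most $\Gamma/10$ for large $A$.

In the other two cases we may assume, by reflection, that $F(x)=u$. Put $\theta=A'\nu(\rho)=2A'(nu)^{-1/2}$.

\emph{Case 2: $\Delta(x,\rho)<A\nu(\rho)$ and $\theta\le10^{-3}$.}
Here $\eps\le A\nu(\rho)\le\theta$. The functions $\kappa_\pm(y)=(x\pm\rho-y)_+/\rho$ are convex on $\R$ and affine on $I_\rho$. They satisfy $\kappa_-\le\kappa_+$, $\kappa_+(x)=1$ and $\kappa_-(x)=0$.

Since $\log F$ is concave, $F(y)\le u\exp((y-x)/(4\rho))$. Integration gives $P\kappa_+\le6u$ and $P\kappa_+^2\le42u$. Further, $F(x-\rho)\ge2u/3$, and $f\le2f(x)$ on $(-\infty,x]$ by \eqref{iota}. Therefore
\[
P\kappa_-=\frac1\rho\int_{-\infty}^{x-\rho}F\ge\frac{(2u/3)^2}{4\rho f(x)}=\frac{4u}9.
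\]
Take $\kappa=\kappa_+$ if $u\le1/12$, and $\kappa=\kappa_-$ otherwise. In both cases $1/27\le|\kappa(x)-P\kappa|\le3$.

Let $\zeta=\theta\kappa$. Then $nP\zeta^2\le168A'^2$, and \eqref{tilt} gives $\theta/40\le|\Gamma|\le4\theta$. Now \eqref{window} applies with $r=\rho$ and $\delta=A\nu(\rho)$. Its error bound is $C_1(A+1)\theta/A'$, which is at most $|\Gamma|/10$ for large $A'$.

\emph{Case 3: $\theta>10^{-3}$.}
Here $nu\le C$. Let $f_1$ be $f$ conditioned on $[F^{-1}(3u/2),\infty)$. Then $\chi^2\le6u$ and $f_1(x)=0$. Under $f_1$ we have $\hat f_n(x)=0$ almost surely. So \eqref{alt} holds.\hfill$\Box$

\section{Proof of Theorem~\ref{global}}
\paragraph{Step 1: the upper bound in $L_1$.}
We show that every log-concave $f_1$, with law $P_1$, satisfies
\begin{equation}\label{upper}
\E_{f_1}\|\hat f_n-f_1\|_1\le C\{B_n(f)+\|f_1-f\|_1\}.
\end{equation}
For any partition, $\|\hat f_n-f_1\|_1=2\sum_I\int_I(f_1-\hat f_n)_+$. The set $I\cap\{\hat f_n<e^\ell\}$ consists of at most two intervals. Hence, with $T_n$ defined relative to $P_1$,
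\[
\int_I(f_1-\hat f_n)_+\le2\int_I|f_1-e^\ell|+2T_n(I).
\]
The left side is also at most $P_1(I)$. By Theorem~\ref{dkw}, its expectation is at most
\[
2\int_I|f_1-e^\ell|+C\min\bigl\{P_1(I),\sqrt{P_1(I)/n}\bigr\}.
\]
If $P_1(I)\le2P(I)$, the minimum is at most $\sqrt{2P(I)/n}$. Otherwise it is at most $2\int_I|f_1-f|$. Summing over $I$ and using the triangle inequality gives \eqref{upper}.

\paragraph{Step 2: a partition adapted to $f$.}
For a compact interval $K\subset S$, let $\zeta_K$ be $\varphi$ minus its chord on $K$, and zero elsewhere. Put $x_0=F^{-1}(1/(2n))$ and $x^*=F^{-1}(1-1/(2n))$. Given $x_{i-1}$, let $x_i\le x^*$ be the smallest point for which $K_i=[x_{i-1},x_i]$ satisfies
\begin{equation}\label{greedy}
nP(K_i)\ge1\quad\text{and}\quad nP\zeta_{K_i}^2\ge1.
\end{equation}
Stop when no such point exists, after $N\le n$ steps, and put
\[
W=n^{-1/2}+\sum_{i=1}^N\sqrt{P(K_i)/n}.
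\]

By continuity, one of the conditions \eqref{greedy} is an equality for each $K_i$. At least one of them fails for $[x_N,x^*]$. On each of these intervals $K$, the exponential of the chord approximates $f$ with $L_1$ error
\[
P(1-e^{-\zeta_K})\le\min\Bigl\{P(K),\sqrt{P(K)\,P\zeta_K^2}\Bigr\}\le\sqrt{P(K)/n}.
\]
On the two tails the same bound holds with $\ell=-\infty$. Hence $B_n(f)\le6W$.

We claim that $\eps_n(x)\ge\frac12(nP(K_i))^{-1/2}$ for $x\in K_i$. Otherwise there is $r\le\rho(x)$ with $rf(x)>4P(K_i)$ and $\Delta(x,r)<\frac12(nP(K_i))^{-1/2}$. By Lemma~\ref{facts}(c), each half of $[x-r,x+r]$ has mass greater than $P(K_i)$, so this interval contains $K_i$. By Lemma~\ref{facts}(d), $\zeta_{K_i}\le\Delta(x,r)$. This gives $nP\zeta_{K_i}^2\le1/4$, contradicting \eqref{greedy}.

The claim and \eqref{epslow} yield $\int\eps_nf\ge W/3$. Theorem~\ref{point}(b), Fubini's theorem and \eqref{upper} now give
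\begin{equation}\label{chain}
W\le3\int\eps_nf\le C\,\E_f\|\hat f_n-f\|_1\le CB_n(f)\le CW.
\end{equation}
This proves \eqref{L1}.

\paragraph{Step 3: the lower bound for all estimators.}
We use the hypercube method of \cite{ass83}. Let $\gamma\le1/4$ be a small universal constant. Consider two families of pairs $(K,\zeta)$.
\begin{itemize}
\item The first consists of those $K_i$ with $P(K_i)\le1/2$, with $\zeta$ a multiple of $\zeta_{K_i}$.
\item The second has one member: $K=[z,\infty)$, where $z$ is the median of $P$, with $\zeta$ a multiple of $(\cdot-z)_+$.
\end{itemize}
Choose the multiples so that $P\zeta^2=\gamma^2/n$. At most one $K_i$ is left out of the first family. So one of the two families, which we relabel $(K_j,\zeta_j)_{j\le L}$, satisfies
\[
cW\le\sum_j\sqrt{P(K_j)/n}\le W.
\]

For $\omega\in\{0,1\}^L$ the function $\varphi-\sum_j\omega_j\zeta_j$ is concave. This is clear for the second family. In the first, the multiples are at most $1$ by \eqref{greedy}. So the function is a convex combination of concave functions obtained from $\varphi$ by inserting chords.

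Put $\alpha_j=P(1-e^{-\zeta_j})$. We have $P\zeta_j-\frac12P\zeta_j^2\le\alpha_j\le P\zeta_j$. Lemma~\ref{facts}(a), the Cauchy--Schwarz inequality and $nP(K_j)\ge1$ then give
\[
\tfrac\gamma2\sqrt{P(K_j)/n}\le\alpha_j\le\gamma\sqrt{P(K_j)/n}\le\gamma P(K_j).
\]
Define the log-concave densities
\[
f_\omega=Z_\omega^{-1}f\exp\Bigl(-\sum_j\omega_j\zeta_j\Bigr),\qquad Z_\omega=1-\sum_j\omega_j\alpha_j\ge1-\gamma.
\]
They satisfy $\|f_\omega-f\|_1\le2\sum_j\alpha_j\le2\gamma W$. By \eqref{chain}, they lie in $\mathcal N_n(f)$ if $\gamma$ is small.

Let $\omega$ and $\omega'$ differ only in that $\omega_j=0$ and $\omega'_j=1$. Before normalization, the square roots of the two densities have squared $L_2$ distance at most $P\zeta_j^2/4$. Hence $d_H^2(f_\omega,f_{\omega'})\le P\zeta_j^2/Z_\omega\le2\gamma^2/n$. So the laws of the two samples have total variation distance at most $\sqrt2\,\gamma\le1/2$. On the other hand,
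\[
\int_{K_j}(f_\omega-f_{\omega'})=\frac{\alpha_j(Z_\omega-P(K_j))}{Z_\omega(Z_\omega-\alpha_j)}\ge\frac{\alpha_j}4.
\]
Therefore every estimator satisfies
\[
\E_\omega\int_{K_j}|\tilde f_n-f_\omega|+\E_{\omega'}\int_{K_j}|\tilde f_n-f_{\omega'}|\ge\alpha_j/8.
\]
Averaging over $\omega$ and summing over $j$ gives $\max_\omega\E_\omega\|\tilde f_n-f_\omega\|_1\ge\sum_j\alpha_j/16\ge cW$. Together with \eqref{upper} and \eqref{chain}, this proves \eqref{minimax}.

\paragraph{Step 4: Hellinger loss.}
With $h=\hat f_n/f-1$ we have $d_H^2(\hat f_n,f)=P(\sqrt{1+h}-1)^2$, and
\[
\tfrac16\min(h^2,1)\le(\sqrt{1+h}-1)^2\le\min(h^2,|h|).
\]
The second bound in Theorem~\ref{point}(a) and Theorem~\ref{point}(b) give $\E\min(h(x)^2,1)\asymp\eps_n(x)^2$. In view of \eqref{epslow}, it remains to show that $\E\,P(h1\{h>C_0\})\le C/n$ for a universal $C_0$.

Let $I$ be a dyadic interval and $p=P(I)$. Apply Lemma~\ref{interp} with $\ell$ constant and $\delta=\log2$. It shows that $h\le C_0$ on $I$ unless $T_n(I)>p/56$. In that event $\int_Ih_+\dd P\le\hat P_n(I)\le57\,T_n(I)$. By Theorem~\ref{dkw} the event has probability at most $3e^{-cnp}$, and the Cauchy--Schwarz inequality gives
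\[
\E\int_Ih1\{h>C_0\}\dd P\le\frac Cn\sqrt{np}\;e^{-cnp}.
\]
The sum over all dyadic intervals is at most $C/n$. This proves \eqref{hell}.\hfill$\Box$

\section{Proofs of Corollary~\ref{examples} and Theorem~\ref{rocthm}}
\begin{proof}[Proof of Corollary~\ref{examples}]
(a) Let $p_1,\dots,p_k$ be the masses of the pieces. Then $B_n(f)\le\sum_i\sqrt{p_i/n}\le\sqrt{k/n}$.

Let $x$ split its piece into two parts, the lighter of which has mass $s>0$. For $r=s/(4f(x))\le\rho(x)$, Lemma~\ref{facts}(c) shows that $[x-r,x+r]$ stays in the piece. So $\eps_n(x)^2\le\min\{1,4/(ns)\}$. Integration and Jensen's inequality give
\[
\int\eps_n^2f\le\frac Cn\sum_i\log(1+np_i)\le\frac{Ck}n\log\Bigl(1+\frac nk\Bigr).
\]

For the lower bound, let the slope of $\varphi$ drop by $\theta>0$ at $z\in S$. Let $x=z+d$ with $n^{-1/4}\le d\le d_0$, where $d_0$ is small and fixed. If $r\ge2d$, then $\Delta(x,r)\ge\theta d$. If $r\le2d$, the noise term in \eqref{epsdef} is at least $(2ndf(x))^{-1/2}$. For large $n$ this last quantity is below $\min(1,\theta d)$, so $\eps_n(x)^2f(x)\ge1/(2nd)$.

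Each of the $k-1$ kinks thus contributes at least $(1/8-o(1))\log n/n$ to $\int\eps_n^2f$. By \eqref{epslow}, so does the left tail. Now apply Theorem~\ref{global}.

(b) For almost every $x\in S$ we have $\Delta(x,r)/r^2\to|\varphi''(x)|$ as $r\to0$. Since $\Delta(x,r)$ is nondecreasing in $r$, it follows that
\[
n^{2/5}\eps_n(x)\to|\varphi''(x)|^{1/5}f(x)^{-2/5}.
\]
Put $\Lambda(x)=\max\{\rho(x)^{-2},\sup_{r\le\rho(x)}\Delta(x,r)/r^2\}$. Choosing $r$ with $\Lambda r^2=(nrf)^{-1/2}$ gives $\eps_n\le\Lambda^{1/5}(nf)^{-2/5}$. If this $r$ exceeds $\rho(x)$, the bound is at least $1$ and holds trivially.

Let $I$ be a dyadic interval of length $l$ and mass $p$. On $I$ we have $\rho\asymp l$ and $f\asymp p/l$. By \eqref{iota}, $|\varphi'|\le f/u$. So Lemma~\ref{facts}(c) gives $|\varphi'|\le C/l$ on the union of the windows $[x-\rho(x),x+\rho(x)]$, $x\in I$. The measure $\mu=-\mathrm d\varphi'$ therefore gives this union mass at most $C/l$.

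Since $\Delta(x,r)\le r\mu[x-r,x+r]$, the Hardy--Littlewood weak type inequality shows that $\{x\in I:\Lambda(x)>z\}$ has Lebesgue measure at most $\min\{l,C/(lz)\}$. Hence
\[
\int_I\Lambda^{1/5}f^{3/5}\le Cp^{3/5},\qquad\int_I\Lambda^{2/5}f^{1/5}\le Cp^{1/5}.
\]
Both bounds are summable over the dyadic intervals. Dominated convergence and Theorem~\ref{global} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rocthm}]
Put $\hat x=\hat F_m^{-1}(1-t)$.

(a) By Theorem~\ref{dkw}, $\|\hat F_m-F\|_\infty\le a$ and $\|\hat G_n-G\|_\infty\le b$ with the stated probability. Then $|F(\hat x)-(1-t)|\le a$, which gives the band. The area under $R$ is $\int F\dd G=\int(1-G)\dd F$. Replacing $F$ and then $G$ by their estimates changes it by at most $a+b$.

(b) Let $x=F^{-1}(1-t)$, $u=\min(t,1-t)$ and $u'=\min\{R(t),1-R(t)\}$. Consider the windows of radii $u/(4f(x))$ and $u'/(4g(x))$ around $x$. By Lemma~\ref{facts}(c), they lie in half-lines of $F$-mass at most $4u/3$ and $G$-mass at most $4u'/3$, respectively.

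The assumptions give $\lambda\le mu$ and $\lambda\le nu'$. By Theorem~\ref{dkw}, with the stated probability,
\[
|\hat F_m-F|\le a':=C\sqrt{u\lambda/m},\qquad|\hat G_n-G|\le C\sqrt{u'\lambda/n}
\]
on the first and second window, respectively.

Put $r=2a'/f(x)$, so that $rg(x)\le C\sqrt\lambda\,\sigma(t)$. If $c$ is small, $[x-r,x+r]$ lies in both windows. By Lemma~\ref{facts}(c), $F$ increases by more than $a'$ on each half of this interval, so $|\hat x-x|\le r$. Therefore
\[
|\hat G_n(\hat x)-G(x)|\le C\sqrt{u'\lambda/n}+\tfrac43rg(x)\le C\sqrt\lambda\,\sigma(t).
\]

(c) Apply Theorem~\ref{point}(a) to each sample.
\end{proof}

\end{document}
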